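# Steepness and Topology of Gaussian Mixture Generators: From Gaps to Holes

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator that maps Gaussian noise onto well-separated modes must be steep across the gaps between them. We ask what it must pay for the *holes* that the modes enclose. We answer in terms of the steepness $\mathcal S=\sup\|J_g\|$, the compression $\mathcal C=\sup\|J_g^{-1}\|$, and the length $\beta_k$ of the longest bar in the degree-$k$ persistent homology of the mode centers. As the mode variance $\sigma^2$ tends to zero, every invertible generator of an equally weighted Gaussian mixture satisfies $\mathcal S^{k+1}\mathcal C^{k}\ge e^{(\beta_k-o(1))/\sigma^2}$ for every $k$. The case $k=0$ is the known bound for gaps. In the plane we prove a converse for every configuration of modes, which determines the full trade-off between steepness and compression. In particular, the optimal bi-Lipschitz distortion is $\exp((\max\{\beta_0,\beta_1/2\}+o(1))/\sigma^2)$. In higher dimensions the power $k+1$ remains optimal, but the converse already fails in $\mathbb R^3$.

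## 1 Introduction

Generative Adversarial Networks (Goodfellow et al., 2014) and normalizing flows produce samples by pushing Gaussian noise through a generator. If the data have several modes, the generator must cross the empty regions quickly to avoid placing samples there. Gao & Li (2025) quantify this by the *steepness* of the generator, the spectral norm of its Jacobian.

For a Gaussian mixture with variance $\sigma^2$, they give two lower bounds on steepness. On the line, their Theorem 3.1 has exponent $\Delta^2/(8\sigma^2)$, where $\Delta$ is the spacing of the modes. In $\mathbb R^n$, their Theorem 3.2 has exponent $r^2/(2n\sigma^2)$, where $r$ is the distance from the modes to a point such as their centroid. Two matters remain unexplained: (i) the dimension divides the second exponent, although the cost of a gap is dimension-free (Salmona et al., 2022), and (ii) the second bound uses a prior truncated to a ball, so it does not say whether an empty center costs anything under the Gaussian prior. This leads to our question:

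> *Which empty regions between the modes force a generator to be steep, and how steep?*

To illustrate the answer, take eight equally spaced modes on the unit circle. The gaps force a steepness of about $e^{0.073/\sigma^2}$. We show that the central hole raises this to about $e^{0.213/\sigma^2}$, unless the generator flattens some latent direction by an exponentially large factor. Such flattening reduces the required steepness at an exact rate. Table 1 gives the general pattern.

Table 1: Empty regions and the inequalities they force, up to factors $e^{o(1)/\sigma^2}$.

| | **Gap** | **Hole of degree $k$** | **Cavity in $\mathbb R^n$** |
|---|---|---|---|
| Surrounded by | two points | a $k$-cycle | a closed hypersurface |
| Inequality | $\mathcal S\ge e^{\beta_0/\sigma^2}$ | $\mathcal S^{k+1}\mathcal C^k\ge e^{\beta_k/\sigma^2}$ | $\mathcal S^{n}\mathcal C^{n-1}\ge e^{\beta_{n-1}/\sigma^2}$ |
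| Steepness exponent forced when $\mathcal C$ is subexponential | $\beta_0$ | $\beta_k/(k+1)$ | $\beta_{n-1}/n$ |

We make three contributions:

- **We prove a lower bound for holes of every degree (section 3).** It identifies the factor $1/n$ as the top-degree case of a factor $1/(k+1)$.
- **We solve the planar problem at the exponential scale (section 4).** For every configuration of modes, we construct generators attaining every pair of exponents that the lower bounds allow.
- **We delimit what survives in higher dimensions (section 5).** Each factor $1/(k+1)$ is optimal, but $\mathbb R^3$ has a further obstruction.

## 2 Technical Preliminaries and Basic Assumptions

In this section, we fix the data model, the two measurements of a generator, and the measurement of holes. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

### 2.1 Assumptions on Real Data and Noise Prior

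We use the setting of Assumptions 2.1 and 2.2 of Gao & Li (2025).

**Assumption 2.1.** *The set $X=\{x_1,\dots,x_N\}\subset\mathbb R^n$ consists of $N\ge2$ distinct points and does not depend on $\sigma$. The noise prior is $\gamma=\mathcal N(0,I_n)$, and the data density is*

$$p_\sigma(x)=\frac1N\sum_{i=1}^N(2\pi\sigma^2)^{-n/2}\exp\Big(-\frac{|x-x_i|^2}{2\sigma^2}\Big).$$

### 2.2 Steepness and Compression: Measuring the Generator

**Definition 2.1.** *An exact generator is a $C^1$ diffeomorphism $g$ of $\mathbb R^n$ with $g_\#\gamma=p_\sigma$. Its steepness and compression are*

$$\mathcal S(g)=\sup_z\|J_g(z)\|,\qquad \mathcal C(g)=\sup_z\|J_g(z)^{-1}\|.$$

*A pair $(A,B)\in\mathbb R^2$ is achievable if there are exact generators $g_\sigma$ with*

$$\limsup_{\sigma\to0}\sigma^2\log\mathcal S(g_\sigma)\le A,\qquad \limsup_{\sigma\to0}\sigma^2\log\mathcal C(g_\sigma)\le B.$$

Large compression means that some latent direction nearly collapses. By Hadamard's global inverse function theorem, every $C^1$ map with finite compression is automatically a diffeomorphism. The product $\mathcal S\mathcal C$ is the bi-Lipschitz distortion, a global version of the condition number studied by Odena et al. (2018). A diagonal argument shows that the achievable set is closed.

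### 2.3 Persistence: Measuring the Holes

Put $V(x)=\frac12\operatorname{dist}(x,X)^2$ and $K_s=\{V\le s\}$. Thus $K_s$ is the union of the closed balls of radius $\sqrt{2s}$ about the modes, and

$$N^{-1}e^{-V/\sigma^2}\le(2\pi\sigma^2)^{n/2}p_\sigma\le e^{-V/\sigma^2}.\tag{1}$$

Homology is reduced, with coefficients in any fixed field.

**Definition 2.2.** *For $0\le k\le n-1$, let $\beta_k$ be the supremum of $t-s$ over all $0\le s\le t$ such that some $k$-cycle in $K_s$ does not bound in $K_t$. Put $\beta_k=0$ if there is no such cycle.*

This is the longest bar in the degree-$k$ barcode of $V$ (Edelsbrunner & Harer, 2010). It is finite, because $K_t$ is star-shaped once $t\ge\frac12\operatorname{diam}(X)^2$. If $\ell$ is the longest edge length of a minimum spanning tree of $X$, then $\beta_0=\ell^2/8$.

## 3 The Lower Bound: Steepness Forced by Holes

In this section, we show that every hole constrains the generator.

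**Theorem 3.1** (Persistence bounds steepness and compression). *Under Assumption 2.1, let $0\le k\le n-1$ and $0<\beta<\beta_k$. There is $c>0$, independent of $\sigma$, such that every exact generator satisfies*

$$\mathcal S(g)^{k+1}\,\mathcal C(g)^k\ge c\,e^{\beta/\sigma^2}.$$

*Moreover, $\mathcal C(g)\ge N^{-1/n}/\sigma$. Consequently, every achievable pair satisfies*

$$B\ge0,\qquad (k+1)A+kB\ge\beta_k\quad(0\le k\le n-1).\tag{2}$$

The proof, in appendix A, pulls a cycle surrounding the hole back to the latent space. There it fills the cycle with a random cone, which it then pushes forward. The image must cross the hole, although the hole has very little probability.

**The role of the degree.** The cycle has dimension $k$, so pulling it back costs at most $\mathcal C^k$. The cone has dimension $k+1$, so pushing it forward costs at most $\mathcal S^{k+1}$. The ambient dimension enters the exponent only for a cavity, where $k+1=n$.

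## 4 The Plane: The Exact Trade-off

In this section, we state our main result: in the plane, gaps and holes are the only obstructions.

**Theorem 4.1** (Achievable exponents in the plane). *Under Assumption 2.1 with $n=2$, a pair $(A,B)$ is achievable if and only if*

$$B\ge0,\qquad A\ge\beta_0,\qquad 2A+B\ge\beta_1.$$

*Thus the least steepness exponent at compression exponent $B\ge0$ is $\max\{\beta_0,(\beta_1-B)/2\}$.*

No symmetry or general position is assumed. The construction, in appendices B and C, builds the inverse of the generator from three operations. The first opens thin slits that connect the holes to infinity, and spends the compression budget. The second shrinks the deep parts of the holes equally in both directions. The third removes the remaining low-density area by squeezing in one direction. The last two are arranged so that their combined exponent is at most $A$ at every point, even where gaps and holes overlap.

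**Corollary 4.1** (Optimal distortion). *For $n=2$, with the infimum taken over exact generators,*

$$\lim_{\sigma\to0}\sigma^2\log\inf_g\mathcal S(g)\mathcal C(g)=\max\{\beta_0,\beta_1/2\}.$$

*Proof.* For small $\sigma$ we have $\mathcal C\ge1$, so $(\mathcal S\mathcal C)^{k+1}\ge\mathcal S^{k+1}\mathcal C^k$. Apply Theorem 3.1, and then Theorem 4.1 with $B=0$. $\square$

**The ring of Gaussians.** For $N\ge3$ equally spaced modes on the unit circle, the discs merge at level $\frac12\sin^2(\pi/N)$ and the hole closes at level $\frac12$. Hence $\beta_0=\frac12\sin^2(\pi/N)$ and $\beta_1=\frac12\cos^2(\pi/N)$. The hole determines the optimal distortion exactly when $N\ge6$.

Table 2: Exponents of the optimal distortion on the ring. The earlier bounds are discussed in section 6.

| $N$ | Isoperimetric lower bound | **Exact value** | Heat-flow upper bound |
|---|---|---|---|
| 4 | 0.250 | **0.250** | 0.500 |
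| 8 | 0.073 | **0.213** | 0.500 |
| 16 | 0.019 | **0.240** | 0.500 |
| $N\to\infty$ | 0 | **0.250** | 0.500 |

**The role of compression.** On the ring, the exponent in Theorem 3.2 of Gao & Li (2025) is $1/4$. Under the Gaussian prior, this is the correct limit as $N\to\infty$ if compression is subexponential. It is not a lower bound for arbitrary generators, since each unit of $B$ saves half a unit of $A$ until only the gaps matter.

## 5 Higher Dimensions: Sharpness and a Further Obstruction

In this section, we test the inequalities (2) beyond the plane. Both results are proved in appendix D.

**Theorem 5.1** (The power $k+1$ is optimal). *Let $1\le k\le n-1$ and $0<\eta<1$. Let $X$ be a finite $\eta$-dense subset of the unit sphere of $\mathbb R^{k+1}\subset\mathbb R^n$. Then $\beta_k\ge(1-\eta^2)/2$, and*

$$\Big(\frac1{2(k+1)}+C\eta,\ C\eta\Big)$$

*is achievable, where $C$ depends only on $k$.*

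**Theorem 5.2** (The converse fails in $\mathbb R^3$). *There is a finite set $X\subset\mathbb R^3$ for which $(A,B)=(1/5,0)$ satisfies all the inequalities (2) but is not achievable.*

**The role of nested holes.** The example has a cavity that is thin in the middle and thick at the rim. As the balls grow, the middle closes first and leaves a tunnel. The cavity forces the preimage of this tunnel to be tiny. Small loops span quadratically small areas, which strengthens the bound for the tunnel.

## 6 Related Work

In this section, we compare our results with work on (i) lower bounds for generators, (ii) constructions of transport maps, and (iii) persistence in analysis.

**Lower bounds.** Tanielian et al. (2020) and Salmona et al. (2022) use Gaussian isoperimetry to show that separated modes require large Lipschitz constants. The case $k=0$ of Theorem 3.1 follows from the latter work, and we claim no novelty for it. Tam et al. (2026) give gradient bounds for multimodal targets that need only local Lipschitz continuity. Cornish et al. (2020) show that a topological mismatch between supports makes bi-Lipschitz constants diverge, without giving a rate. Verine et al. (2022) derive quantitative obstructions from dense and sparse balls, and Wang et al. (2026, Corollary B.3) derive one from Jacobian determinants on compact manifolds. To our knowledge, the bounds for $k\ge1$ and the converse in Theorem 4.1 are new.

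**Constructions.** Mikulincer & Shenfeld (2022, Theorems 2 and 3 of the revised version) analyze the heat-flow map of Kim & Milman (2012). After rescaling, they obtain $\mathcal S\le\sigma e^{\operatorname{diam}(X)^2/(8\sigma^2)}$ and $\mathcal C\le1/\sigma$. The steepness bound is sharp for two modes. Iske & Schönlieb (2026) prove approximation results for bi-Lipschitz flows whose constants are not uniformly bounded. Corollary 4.1 closes the gap between the isoperimetric and heat-flow exponents for every planar configuration.

**Persistence and borrowed techniques.** Le Peutrec, Nier & Viterbo (2020) show that bar lengths govern the exponentially small eigenvalues of Witten Laplacians on forms. Together with the bi-Lipschitz comparison of such spectra (Dodziuk, 1982), this is the closest conceptual precedent for Theorem 3.1. Our proof instead combines the Maurey–Pisier Gaussian rotation (Pisier, 1986) with averaging over cones, in the spirit of Federer & Fleming (1960). The planar construction borrows the tree–cotree viewpoint of topological simplification on surfaces (Edelsbrunner et al., 2006; Bauer et al., 2012). It ends with the triangular map of Knothe (1957).

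## 7 Conclusion

We showed that holes between modes constrain a generator through their persistence and their degree. In the plane, the two numbers $\beta_0$ and $\beta_1$ determine every achievable pair of steepness and compression exponents. These results concern exact generators of a fixed, equally weighted configuration as $\sigma\to0$. They do not say which generator training selects. The achievable set for general configurations in dimension $n\ge3$ remains open, and Theorem 5.2 shows that (2) does not describe it.

---

**Roadmap.** The appendices contain all remaining proofs.

- Appendix A proves the lower bound.
- Appendix B builds a generator from a system of nested balls.
- Appendix C finds such a system for every planar configuration.
- Appendix D proves the results in higher dimensions.

## A Proof of the Lower Bound

We identify cycles with their supports when convenient, and call two disjoint cycles *linked* if their linking number is nonzero. Every chain bounded by one of two linked cycles meets the other. We use Alexander duality in the following form: a $k$-cycle in a compact polyhedron $P\subset\mathbb R^n$ that does not bound in $P$ is linked with a polyhedral $(n-k-1)$-cycle in $\mathbb R^n\setminus P$.

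Write $Z^\delta$ for the open $\delta$-neighborhood of $Z$, $\mathcal B_\delta$ for the open $\delta$-ball about $0$, and $\mathcal H^k$ for Hausdorff measure.

**Lemma A.1.** *Let $Z$ be a polyhedral $(n-k-1)$-cycle linked with a $k$-cycle $Y$ that avoids $Z^\delta$. If a compact set $\Sigma$ carries a chain with boundary $Y$, then $\mathcal H^{k+1}(\Sigma\cap Z^\delta)\ge c_1$, where $c_1>0$ depends only on $Z$ and $\delta$.*

*Proof.* For $v\in\mathcal B_\delta$, the translate $Z+v$ is still linked with $Y$. So $\tau+v$ meets $\Sigma\cap Z^\delta$ for some simplex $\tau$ of $Z$.

Fix $\tau$, and let $\Pi$ be the orthogonal projection onto its $(k+1)$-dimensional normal space. For the vectors $v$ associated with $\tau$, the point $\Pi v$ lies in a fixed translate of $\Pi(\Sigma\cap Z^\delta)$. These vectors therefore occupy volume at most $(2\delta)^{n-k-1}\mathcal H^{k+1}(\Sigma\cap Z^\delta)$. Sum over the finitely many $\tau$ and compare with $\operatorname{vol}(\mathcal B_\delta)$. $\square$

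*Proof of Theorem 3.1.* We proceed in four steps.

**(i) Choosing linked cycles.** Take $s<t$ with $t-s>\beta$ and a $k$-cycle in $K_s$ that does not bound in $K_t$. Choose $s<s'<t'<t$ with $t'-s'\ge\beta$. Within the open set $\{V<s'\}$, the cycle is homologous to a polyhedral cycle $Y$. Apply duality to a polyhedron between $K_{t'}$ and $K_t$. This gives a polyhedral cycle $Z\subset\{V>t'\}$ linked with $Y$. Fix $\delta>0$ with $Y^\delta\subset\{V<s'\}$ and $Z^\delta\subset\{V>t'\}$.

**(ii) Filling at random.** Let $u$ be uniform on $\mathcal B_\delta$, and let $z\sim\gamma$ be independent of $u$. For $x\in Y$ and $\theta\in[0,\pi/2]$, put

$$\xi(x)=g^{-1}(x+u),\qquad H(x,\theta)=g\big(\xi(x)\sin\theta+z\cos\theta\big).$$

The homotopy $H$ contracts $Y+u$ to a point, so its image carries a chain with boundary $Y+u$. This cycle avoids $Z^\delta$ and is linked with $Z$. The $(k+1)$-dimensional Jacobian of $H$ is at most $\mathcal S^{k+1}\mathcal C^k|\xi\cos\theta-z\sin\theta|$. Lemma A.1 and the area formula give

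$$c_1\le\mathcal S^{k+1}\mathcal C^k\int_Y\int_0^{\pi/2}|\xi\cos\theta-z\sin\theta|\;\mathbf 1\{H(x,\theta)\in Z^\delta\}\,d\theta\,d\mathcal H^k(x).$$

**(iii) Averaging.** Fix $x$. By (1), the law of $x+u$ is at most $Mp_\sigma$, where

$$M=N(2\pi\sigma^2)^{n/2}e^{s'/\sigma^2}/\operatorname{vol}(\mathcal B_\delta).$$

Hence the law of $(\xi(x),z)$ is at most $M\,\gamma\otimes\gamma$. Under $\gamma\otimes\gamma$, the vectors $\xi\sin\theta+z\cos\theta$ and $\xi\cos\theta-z\sin\theta$ are independent standard Gaussians. The expected integrand is therefore at most

$$M\sqrt n\int_{Z^\delta}p_\sigma\le N\sqrt n\,\frac{\operatorname{vol}(Z^\delta)}{\operatorname{vol}(\mathcal B_\delta)}\,e^{-(t'-s')/\sigma^2}.$$

This proves the first inequality.

**(iv) Bounding the compression.** The change-of-variables formula gives $p_\sigma(x_1)\le(2\pi)^{-n/2}\mathcal C^n$. With (1), this yields $\mathcal C\ge N^{-1/n}/\sigma$. The inequalities (2) follow. Those with $\beta_k=0$ hold because $A\ge\beta_0>0$ and $B\ge0$. $\square$

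## B Building Generators from Nested Balls

From now on, $\varepsilon=\sigma^2$, $\gamma_\varepsilon$ is the density of $\mathcal N(0,\varepsilon I_n)$, and $\eta\in(0,1)$ is a fixed accuracy. Constants in $O(\cdot)$ depend only on $n$.

We write $a\lesssim b$ if $a\le e^{O(\eta)/\varepsilon}b$ uniformly for all $\varepsilon$ below a threshold, which may depend on all fixed data. We write $a\approx b$ if $a\lesssim b\lesssim a$. Fixed positive constants and fixed powers of $\varepsilon$ are thus $\approx1$, and (1) reads $p_\sigma\approx e^{-V/\varepsilon}$.

If a $C^1$ diffeomorphism $f$ pushes $p_\sigma$ to $\gamma_\varepsilon$, then $g(z)=f^{-1}(\sigma z)$ is an exact generator. Hence the bounds

$$\|J_f^{-1}\|\lesssim e^{A/\varepsilon},\qquad\|J_f\|\lesssim e^{B/\varepsilon}\tag{3}$$

imply that $(A+O(\eta),B+O(\eta))$ is achievable.

### B.1 Correcting a Nearly Gaussian Density

**Lemma B.1.** *Let $\rho\gamma_\varepsilon$ be a probability density, where $\rho$ is $C^1$ with bounded gradient. Suppose that $\rho\approx1$ and that $\int_I|\nabla\rho|\lesssim1$ for all unit segments $I$. Then a $C^1$ diffeomorphism $\Xi$ with $\|J_\Xi^{\pm1}\|\lesssim1$ pushes $\rho\gamma_\varepsilon$ to $\gamma_\varepsilon$.*

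*Proof.* Rescale so that the reference measure is $\gamma$. Since $\sigma\le1$, there is $1\le\Lambda\lesssim1$ with $\Lambda^{-1}\le\rho\le\Lambda$ and $\int_I|\nabla\rho|\le\Lambda$ on unit segments. Let $\rho_i(y_1,\dots,y_i)$ be the Gaussian average of $\rho$ over the remaining coordinates, with $\rho_0=1$. These functions obey the same bounds.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The triangular map is defined by

$$\Phi(\Xi_i)=\frac{a_i}{\rho_{i-1}},\qquad a_i=\int_{-\infty}^{y_i}\rho_i(y_1,\dots,y_{i-1},s)\varphi(s)\,ds.$$

It is a $C^1$ diffeomorphism pushing $\rho\gamma$ to $\gamma$.

Both $\Phi(\Xi_i)/\Phi(y_i)$ and $(1-\Phi(\Xi_i))/(1-\Phi(y_i))$ lie in $[\Lambda^{-2},\Lambda^2]$. The function $\varphi\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and zero at $0$. Hence $\varphi(\Xi_i)/\varphi(y_i)\in[\Lambda^{-2},\Lambda^2]$, and $\partial_i\Xi_i\in[\Lambda^{-4},\Lambda^4]$.

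Let $j<i$ and $y_i\le0$. Split the integrals into unit intervals and use $\sum_{l\ge0}e^{-l^2/2}<2$. This gives

$$|\partial_ja_i|\le2\Lambda\varphi(y_i),\qquad a_i\le2\Lambda\varphi(y_i),\qquad|\partial_j\rho_{i-1}|\le2\Lambda.$$

It follows that $|\partial_j\Xi_i|\le6\Lambda^6$. For $y_i>0$, use the upper tail instead. The entries of the triangular matrix $J_\Xi$ and the reciprocals of its diagonal entries are thus $\lesssim1$, which proves the claim. $\square$

### B.2 Normalizing the Tails

**Lemma B.2.** *Let $V'$ be continuous and let $q_\varepsilon$ be smooth positive probability densities, with $V'=V$ and $q_\varepsilon=p_\sigma$ outside a fixed ball. Suppose that $q_\varepsilon\approx e^{-V'/\varepsilon}$, and that $|\nabla\log q_\varepsilon|\lesssim1$ on each fixed ball.*

*Then there are diffeomorphisms $P_\varepsilon$ with $\|J_{P_\varepsilon}-I_n\|\le1/2$ and a homeomorphism $P_0$ with the following properties. The function $U=V'\circ P_0^{-1}$ equals $|y|^2/2$ outside a ball, and $P_{\varepsilon\#}q_\varepsilon=\rho\gamma_\varepsilon$ with*

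$$\rho\approx e^{-(U-|y|^2/2)/\varepsilon},\qquad|\nabla\log\rho|\lesssim1\quad\text{on }\mathbb R^n.\tag{4}$$

*Proof.* Define $\lambda_\varepsilon\ge0$ by $p_\sigma=(2\pi\varepsilon)^{-n/2}e^{-\lambda_\varepsilon^2/(2\varepsilon)}$. Put $\lambda_0=\operatorname{dist}(\cdot,X)$ and $L=1+\max_i|x_i|$. By (1), $\lambda_\varepsilon\to\lambda_0$ uniformly, so $|\lambda_\varepsilon-|x||\le L$ for small $\varepsilon$. Also $\nabla\lambda_\varepsilon=(x-\bar x(x))/\lambda_\varepsilon$, where $\bar x(x)$ is a weighted mean of the modes whose Jacobian has norm at most $L^2/\varepsilon$.

Fix a smooth cutoff $\zeta$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $\varepsilon\ge0$, set

$$P_\varepsilon(x)=x+\zeta(|x|/R)\,\big(\lambda_\varepsilon(x)-|x|\big)\frac{x}{|x|}.$$

For $R\ge2L$ and small $\varepsilon>0$, we have $\|J_{P_\varepsilon}-I_n\|=O(L/R)$, and the second derivatives are $\lesssim1$. Choose $R$ so that this norm is at most $1/2$ and $\mathcal B_R$ contains the fixed ball. Then $P_\varepsilon$ is a diffeomorphism. Its uniform limit $P_0$ differs from the identity by a $\frac12$-Lipschitz map, so it is a homeomorphism.

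For $|x|\ge2R$ we have $|P_\varepsilon(x)|=\lambda_\varepsilon(x)$. There $U(P_0(x))=|P_0(x)|^2/2$ and $\rho(P_\varepsilon(x))=1/\det J_{P_\varepsilon}(x)$. This gives (4) on the image of $\{|x|\ge3R\}$. On the remaining bounded region, (4) follows from the hypotheses and the uniform convergence $P_\varepsilon\to P_0$. $\square$

### B.3 Shrinking and Squeezing

A *smooth ball* is the image of a smooth embedding of the closed unit ball of $\mathbb R^n$. Let $n\ge2$, and let $U$ be continuous. A *ball system* for $U$ consists of the following data, independent of $\varepsilon$.

- Smooth balls $G_1,\dots,G_m$, each in the interior of the next. We require $G_m=\{|y|^2/2\le m\eta\}$ and $U=|y|^2/2$ outside $G_m$. The $j$th *shell* is $G_j\setminus G_{j-1}$, with $G_0=\emptyset$.
- Finitely many smooth balls called *caps*, each in the interior of a shell. Any two are disjoint, or one lies in the interior of the other.

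Define the *depth* by $D=U-j\eta$ on shell $j$ and $D=0$ outside $G_m$. Let $\nu(y)$ be the number of caps containing $y$.

**Proposition B.1.** *Let $\rho\gamma_\varepsilon$ be smooth probability densities satisfying (4). Suppose that $U$ has a ball system with*

$$n\eta\nu-O(\eta)\le D\le A+(n-1)\eta\nu+O(\eta),\tag{5}$$

*and that one of the following holds:*

*(a) $D\le n\eta\nu+O(\eta)$ everywhere;*

*(b) $n=2$, and $D\le O(\eta)$ along a path that runs from the interior of $G_1$ to infinity and avoids all caps.*

*Then a $C^1$ diffeomorphism $f_0$ with $\|J_{f_0}\|\lesssim1$ and $\|J_{f_0}^{-1}\|\lesssim e^{A/\varepsilon}$ pushes $\rho\gamma_\varepsilon$ to $\gamma_\varepsilon$.*

*Proof.* **(i) Making the balls round.** We use the disc theorem (Hirsch, 1976, section 8.3). In a connected open subset of $\mathbb R^n$, $n\ge2$, any finite list of disjoint smooth balls can be carried onto any other list of the same length by a compactly supported diffeomorphism.

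Apply it inside $G_m$ to $G_{m-1}$ and the maximal caps of the last shell, and then recursively inside each of these balls. We obtain a diffeomorphism, equal to the identity outside $G_m$, that takes each $G_j$ to $\{|y|^2/2\le j\eta\}$ and each cap to a round ball. In case (b), we also send the start of the path to the origin, by including a small ball around it in the recursion.

This map is independent of $\varepsilon$, and it preserves (4) when $U$ is transported with it. We may therefore assume that the system already has this form. Then $\rho\approx e^{-D/\varepsilon}$.

**(ii) Shrinking the caps.** Put $\mu=e^{-\eta/\varepsilon}$. For a cap $\Omega$ with center $o$ and radius $r$, choose $0<r'<r$ so that all smaller caps in $\Omega$ lie in $\{|y-o|<r'\}$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $[0,r']$ and to $1$ on $[r,\infty)$. Define

$$Q_\Omega(y)=o+\big(\mu+(1-\mu)\psi(|y-o|)\big)(y-o).$$

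This diffeomorphism preserves $\Omega$ and is the identity outside it. Near the smaller caps it is a homothety of ratio $\mu$. Its singular values are at least $\mu$, and its first two derivatives are bounded independently of $\varepsilon$.

Let $Q$ be the composition of these maps, applied in order of increasing radius. If $\Omega$ is the smallest cap containing $y$, then near $y$ the map $Q$ is $Q_\Omega$ followed by a homothety of ratio $\mu^{\nu(y)-1}$. Since $\mu\approx1$, all singular values of $J_Q$ are $\approx\mu^\nu$, and $|\nabla\log\det J_Q|\lesssim1$. The errors do not accumulate, because only one factor at each point fails to be a homothety.

Write $Q_\#(\rho\gamma_\varepsilon)=\rho_1\gamma_\varepsilon$. As $Q$ preserves each shell, $\gamma_\varepsilon\circ Q\approx\gamma_\varepsilon$. Using (5), we obtain

$$\rho_1\circ Q\approx e^{-(D-n\eta\nu)/\varepsilon}\lesssim1,\qquad|\nabla\log\rho_1|\circ Q\lesssim\mu^{-\nu}.\tag{6}$$

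Let $\nu_\Omega$ count the caps containing $\Omega$, including $\Omega$ itself. Then

$$|\nabla\rho_1|\lesssim1+\sum_\Omega\mu^{-\nu_\Omega}\mathbf 1_{Q(\Omega)},$$

and $Q(\Omega)$ is a round ball of radius $\approx\mu^{\nu_\Omega}$. A line or circle meets a ball of radius $r$ in length at most $2\pi r$. Consequently,

$$\int|\nabla\rho_1|\,d\mathcal H^1\lesssim1\quad\text{over unit segments and circles of bounded radius}.\tag{7}$$

In case (a) we have $\rho_1\approx1$, and (5) gives $\eta\nu\le A+O(\eta)$. Lemma B.1 applies, and $f_0=\Xi\circ Q$ has the required bounds.

**(iii) Squeezing along circles.** Assume (b), and use polar coordinates $(r,\theta)$. Let $R_1$ be the radius of $G_m$. For $r\ge R_1$, we have $\rho_1\approx1$ and $|\nabla\rho_1|\lesssim1$. Take a smooth cutoff $\omega$ with values in $[0,1]$, equal to $1$ on $[0,R_1+1]$ and to $0$ on $[R_1+2,\infty)$. Put $w=\rho_1^{\omega(r)}$, and let $\bar w(r)$ be its angular mean.

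We claim that $\bar w\approx1$. The upper bound follows from (6), and the lower bound is clear for $r\ge R_1$. For $r\le R_1$, the path meets the circle of radius $r$, and it stays a fixed distance from the caps. By (6), $\rho_1\gtrsim1$ at the meeting point and $|\nabla\log\rho_1|\lesssim1$ within that distance. So $w\gtrsim1$ on an arc of angle $\gtrsim1$, which proves the claim.

A fixed neighborhood of the origin avoids the caps. Together with (6) and (7), this gives $\int_0^{2\pi}|\partial_rw|\,d\theta\lesssim1$ for all $r$. Define

$$W(r,\theta)=(r,\Theta(r,\theta)),\qquad\Theta(r,\theta)=\frac1{\bar w(r)}\int_0^\theta w(r,\theta')\,d\theta'.$$

Then $|\bar w'|\lesssim1$ and $|\partial_r\Theta|\lesssim1$, and $W$ is the identity for $r\ge R_1+2$. In orthonormal polar frames,

$$J_W=\begin{pmatrix}1&0\\ r\,\partial_r\Theta&w/\bar w\end{pmatrix}.$$

As $r\to0$, this matrix tends to the identity and $\Theta\to\theta$ uniformly. Hence $W$ is a $C^1$ diffeomorphism of the whole plane, with $\|J_W\|\lesssim1$ and $\|J_W^{-1}\|\lesssim1/\rho_1$.

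Write $W_\#(\rho_1\gamma_\varepsilon)=\rho_2\gamma_\varepsilon$, so that $\rho_2\circ W=\rho_1\bar w/w$. For $r\le R_1+1$ we have $\rho_2=\bar w$, which is smooth as an average of rotations of $w$. For $r\ge R_1$, all three factors are $\approx1$ with gradients $\lesssim1$, and $\|J_W^{-1}\|\lesssim1$. Thus Lemma B.1 applies to $\rho_2$.

The map $f_0=\Xi\circ W\circ Q$ satisfies $\|J_{f_0}\|\lesssim1$. By (5) and (6),

$$\|J_{f_0}^{-1}\|\lesssim\mu^{-\nu}e^{(D-2\eta\nu)/\varepsilon}=e^{(D-\eta\nu)/\varepsilon}\lesssim e^{A/\varepsilon}.\qquad\square$$

## C Proof of the Planar Theorem

Necessity in Theorem 4.1 follows from Theorem 3.1. For sufficiency, fix $A\ge\beta_0$ and $B\ge0$ with $2A+B\ge\beta_1$, and fix $\eta$. Since the achievable set is closed, it suffices to prove (3).

### C.1 The Spanning Tree and the Escape Level

Let $T$ be a minimum spanning tree of $X$, drawn with straight edges. The closed disc having an edge of $T$ as a diameter contains no third mode, since such a mode would allow the edge to be replaced by a shorter one. Hence the nearest modes to a point of an edge are endpoints of that edge. It follows that $T$ is embedded, that it meets the Voronoi edges only at its own edge midpoints, and that $V\le\beta_0$ on $T$.

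For $x\notin T$, define the *escape level* $b(x)$ as the supremum of $\min V$ over paths from $x$ to infinity that avoid $T$.

**Lemma C.1.** *On $\mathbb R^2\setminus T$, the function $b$ is continuous and $V-\beta_1\le b\le V$. It is nondecreasing along every path in $\mathbb R^2\setminus T$ along which $V$ is nondecreasing.*

*Proof.* Clearly $0\le b\le V$. If a path $\alpha$ joins $x$ to $x'$ and avoids $T$, then $b(x')\ge\min\{b(x),\min_\alpha V\}$. This gives continuity and monotonicity.

Suppose that $b(x)<s<V(x)$. Then $x$ lies in a bounded component of the complement of $K_s\cup T$. By Alexander duality, some $1$-cycle in $K_s\cup T$ has nonzero winding number about $x$.

The edges of $T$ of length at most $2\sqrt{2s}$ lie in $K_s$. By minimality of $T$, they connect all modes within each component of $K_s$. Each longer edge adds one open segment to $K_s$, and these segments join the components in the pattern of a tree. Therefore $H_1(K_s)\to H_1(K_s\cup T)$ is onto.

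So some cycle in $K_s$ winds about $x$. It does not bound in $K_t$ for any $t<V(x)$, and hence $V(x)-s\le\beta_1$. Let $s\downarrow b(x)$. $\square$

### C.2 Raising Ridges

Put $a_i(x)=|x-x_i|^2-\operatorname{dist}(x,X)^2$. For a small $\tau>0$, independent of $\varepsilon$, define

$$\chi=\max\big\{(1-a_i/\tau)_+(1-a_j/\tau)_+:\ i\ne j,\ x_i\text{ and }x_j\text{ not adjacent in }T\big\},$$

with $\chi=0$ if $N=2$. The set $E=\{\chi=1\}$ consists of the Voronoi edges not crossed by $T$, together with all Voronoi vertices. It does not depend on $\tau$ and is disjoint from $T$.

Let $x_1$ be a vertex of the convex hull of $X$. Let $\Gamma$ be a ray from $x_1$ in a direction $e$ with $\langle e,x_j-x_1\rangle<0$ for all $j\ne1$. On $\Gamma$ we have $a_j\ge|x_j-x_1|^2$. Thus, for small $\tau$, the function $\chi$ vanishes on $\Gamma$ and near $T$.

Fix $M>\frac12\operatorname{diam}(X)^2$ and set

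$$V'=\max\{V,\ \chi\cdot\min(b+B,M)\},\qquad h=V'-V,$$

where the second entry of the maximum is zero on $T$. Then $h$ is continuous and $0\le h\le B$. By compactness, its support lies in any prescribed neighborhood of $E\cap K_M$ once $\tau$ is small.

**Lemma C.2.** *For small $\tau$ and every $s\ge0$:*

1. *$V'\le A$ on $T$, and $\{V'\le s\}\cup T$ is connected.*
2. *Every $x$ with $V'(x)>s+2A$ can be joined to infinity outside $\{V'\le s\}\cup T$.*
3. *$V'$ is strictly increasing along $\Gamma$, and $\Gamma\cap T=\{x_1\}$.*

*Proof.* Call a segment starting at $o$ *outward* if one of the following holds: $o$ is a mode and the segment lies in its Voronoi cell, or $o$ is the midpoint of an edge of $T$ and the segment lies in the Voronoi edge through $o$. An outward segment either lies in $T$ or meets $T$ only at $o$.

Along such a segment, $V$ increases. Each $a_j$ is affine, and it is either identically zero or positive at $o$. Take $\tau$ below the finitely many positive values $a_j(o)$. Then each factor $(1-a_j/\tau)_+$ is nondecreasing. By Lemma C.1, $V'$ is nondecreasing along outward segments. Joining each point to a nearest mode proves the connectedness in 1. The rest of 1, and all of 3, hold because $V'=V$ on $T\cup\Gamma$.

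We turn to 2. If $s\ge M$, then $\{V'\le s\}=K_s$ is star-shaped and contains $T$, so its complement is connected. Assume $s<M$. We define a retraction

$$\operatorname{out}:\mathbb R^2\setminus T\longrightarrow E\cup\{V\ge M\}.$$

First move a point radially away from its nearest mode until it reaches a Voronoi edge or $\{V\ge M\}$. If it now lies on a Voronoi edge crossed by $T$, move it away from the crossing until it reaches a Voronoi vertex or $\{V\ge M\}$.

Within $K_M$, the first step is radial projection onto the boundaries of compact convex cells, and it never reaches a crossing. The second step collapses each half of a punctured segment onto its endpoint. Both steps are continuous, and both follow outward segments that avoid $T$ after their starting points.

Now let $V'(x)>s+2A$, so that $x\notin T$. Either $b(x)+B\ge V'(x)$, or $V'(x)=V(x)$ and

$$b(x)+B\ge V(x)-\beta_1+B>s+2A+B-\beta_1\ge s.$$

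In both cases $b(x)>s-B$. Choose a path from $x$ to infinity that avoids $T$ and has $\min V>s-B$. Then $b>s-B$ on this path, and hence on its image under $\operatorname{out}$. Each point of the image has $\chi=1$ or $V\ge M$, so $V'>s$ there. Finally, join $x$ to $\operatorname{out}(x)$ along its outward segments, on which $V'\ge V'(x)$. $\square$

### C.3 Opening the Slits

We now realize the change from $V$ to $V'$ by a map. Choose coordinates $(u,v)$ in which no Voronoi edge is horizontal. Choose $\delta\in(0,1)$ so that $|V(x)-V(x')|\le\eta$ whenever $\operatorname{dist}(x,K_M)\le3$ and $|x-x'|\le2\delta$.

For small $\tau$, mollifying $h$ gives a smooth function $\tilde h$ with $0\le\tilde h\le B$ and $|\tilde h-h|\le\eta$. We can arrange that its support lies within distance $1$ of $K_M$ and meets every horizontal line in length at most $\delta/2$.

Let $(\psi_i)_{i\in\mathbb Z}$ be a smooth partition of unity on $\mathbb R$, where $\psi_i$ is supported in $[(i-1)\delta,(i+1)\delta]$ and has integral $\delta$. Put

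$$w=e^{-\tilde h/\varepsilon},\qquad\alpha(u,v)=\sum_i\frac{\delta\,\psi_i(u)}{\int\psi_i(u')w(u',v)\,du'}\in[1,2],$$

$$F(u,v)=\Big(u+\int_{-\infty}^u(\alpha w-1)(u',v)\,du',\ v\Big).$$

Write $1=\sum_i\psi_i$. The $i$th term of $\alpha w-1$ is then a difference of two nonnegative functions of integral $\delta$, supported in the same interval. It vanishes if $w=1$ on that interval. Hence $F$ moves points by at most $2\delta$, and it is the identity farther than $2\delta$ from the support of $\tilde h$.

The first derivatives of $\alpha$, $\log w$ and $F$ are $\lesssim1$, and $\det J_F=\alpha w\ge e^{-B/\varepsilon}$. So $F$ is a diffeomorphism with

$$\|J_F\|\lesssim1,\qquad\|J_F^{-1}\|\lesssim e^{B/\varepsilon}.\tag{8}$$

Its inverse pushes $p_\sigma$ to $q_\varepsilon=(p_\sigma\circ F)\,\alpha w\approx e^{-V'/\varepsilon}$, which satisfies the hypotheses of Lemma B.2.

Let $P_\varepsilon$, $P_0$ and $U$ be given by that lemma. The conclusions of Lemma C.2 are invariant under homeomorphisms. They therefore hold for $U$ and the images of $T$ and $\Gamma$ under $P_0$, for which we keep the same letters.

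### C.4 Constructing the Ball System

**(i) The shells.** Let $\widehat K_s$ be the union of $\{U\le s\}\cup T$ with the bounded components of its complement. By Lemma C.2, it is compact and connected, it has connected complement, and

$$U\le s+2A\ \text{ on }\widehat K_s,\qquad U\le s+A\ \text{ on }\partial\widehat K_s,\qquad U\le s\ \text{ on }\widehat K_s\cap\Gamma.$$

Apply the Riemann mapping theorem to its complement in the sphere. With the smooth Schoenflies theorem, this shows that every neighborhood of $\widehat K_s$ contains a smooth disc having $\widehat K_s$ in its interior.

Take $m$ so large that $\widehat K_s=\{|y|^2/2\le s\}$ for $s\ge(m-1)\eta$, with $U=|y|^2/2$ outside these sets. Put $G_m=\widehat K_{m\eta}$. For $j=m-1,\dots,1$, choose a smooth disc $G_j\subset\operatorname{int}G_{j+1}$ containing $\widehat K_{j\eta}$ in its interior. Take it so close to $\widehat K_{j\eta}$ that

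$$U<(j+1)\eta+2A\ \text{ on }G_j,\qquad U<(j+1)\eta+A\ \text{ on }\partial G_j,\qquad U<(j+1)\eta\ \text{ on }G_j\cap\Gamma.\tag{9}$$

These bounds also hold for $j=m$. Since $U\ge(j-1)\eta$ on shell $j$,

$$-\eta\le D\le2A+\eta\ \text{ everywhere},\qquad D\le\eta\ \text{ on }\Gamma.\tag{10}$$

**(ii) The caps.** Let $i\ge1$. By (9), the set $\{U\ge j\eta+A+i\eta\}$ avoids the boundary of shell $j$. Thus $\{D\ge A+i\eta\}$ is compact. Moreover, each component of $\{D>A+i\eta\}$ lies in the interior of a shell and is a bounded component of some set $\{U>s\}$ with $s>A$.

For such $s$, the set $\{U\le s\}$ contains $T$ and is therefore connected. Hence these components are simply connected.

Finitely many of them cover $\{D\ge A+(i+1)\eta\}$, and each meets this set in a compact set. In each of them, use the Riemann mapping theorem to choose a smooth disc containing that compact set in its interior. These discs are the caps of generation $i$. They are disjoint, and each cap of generation $i+1$ lies in the interior of one of them. By (10), there are finitely many generations.

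**(iii) Verifying the hypotheses.** By construction, $D<A+(\nu+2)\eta$ everywhere. Where $\nu\ge1$ we have $D>A+\nu\eta$, so (10) gives

$$2\eta\nu<2D-2A\le D+\eta.$$

Where $\nu=0$, the inequality $2\eta\nu\le D+\eta$ is part of (10). This proves (5). The path $\Gamma$ starts in the interior of $G_1$ and has $D\le\eta$, so it avoids the caps. Case (b) of Proposition B.1 therefore applies.

The map $f=f_0\circ P_\varepsilon\circ F^{-1}$ pushes $p_\sigma$ to $\gamma_\varepsilon$, and by (8) it satisfies (3). This proves Theorem 4.1. $\square$

## D Proofs in Higher Dimensions

### D.1 Modes on a Sphere

*Proof of Theorem 5.1.* The unit $k$-sphere lies in $K_{\eta^2/2}$. For $t<1/2$, the set $K_t$ avoids $\{0\}\times\mathbb R^{n-k-1}$, so the sphere does not bound in $K_t$. Hence $\beta_k\ge(1-\eta^2)/2$.

For the construction we may assume $n=k+1$, since the remaining coordinates are generated by $z\mapsto\sigma z$. Apply Lemma B.2 with $q_\varepsilon=p_\sigma$ and $V'=V$. Here $L=2$, so $R$ can be chosen independently of $X$.

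Define $P_*$ and $U_*$ like $P_0$ and $U$, with $\operatorname{dist}(x,X)$ replaced by $||x|-1|$. Then $|P_0-P_*|\le\eta$, and so $|P_0^{-1}-P_*^{-1}|\le2\eta$. Both $U$ and $U_*$ equal $|y|^2/2$ for $|y|\ge2R+2$. It follows that $|U-U_*|=O(\eta)$, and (4) also holds with $U_*$.

The function $U_*$ is radial. It equals $\frac12(1-|y|)^2$ in the unit ball and increases strictly with $|y|$ outside it. Take $G_j=\{|y|\le1\}\cup\{U_*\le j\eta\}$ for $j\le m$, with $m$ large. As caps, take the concentric balls

$$\{|y|\le1:\ U_*(y)\ge in\eta\},\qquad i\ge1,\quad in\eta<1/2.$$

Then $D=n\eta\nu+O(\eta)$ and $\eta\nu\le1/(2n)$. Case (a) of Proposition B.1 gives (3) with $A=1/(2n)$ and $B=0$. $\square$

### D.2 A Tunnel Inside a Cavity

*Proof of Theorem 5.2.* **(i) The configuration.** Let $u$ be the distance to the vertical axis, let $v$ be the height, and put $a=1/\sqrt3$. Let $Y$ be the circle $\{u=3,\ v=0\}$, and define the cavity

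$$\mathcal O=\{\operatorname{dist}(\cdot,Y)<1\}\cup\{u<3,\ |v|<a\}.$$

Let $X$ be a finite $\eta$-dense subset of $X_0=\{|x|\le10\}\setminus\mathcal O$. With $d=\operatorname{dist}(\cdot,X_0)$, we have $d\le\operatorname{dist}(\cdot,X)\le d+\eta$.

**(ii) The barcode.** The vertical sections of $\mathcal O$ are intervals symmetric about $v=0$. Hence $d$ is nonincreasing in $|v|$ on $\mathcal O$, and $\{d>r\}\cap\mathcal O$ deformation retracts onto its trace on $\{v=0\}$. On that plane, with $u_0=3-\sqrt{1-a^2}$,

$$d=\begin{cases}a,&0\le u\le u_0,\\ \sqrt{a^2+(u-u_0)^2},&u_0\le u\le3,\\ 4-u,&3\le u\le4.\end{cases}$$

The trace is a disc for $0\le r<a$, an annulus for $a\le r<1$, and empty for $r\ge1$. The rest of $\{d>r\}$ is the exterior of a ball. By Alexander duality, $\{d\le r\}$ is connected, has nonzero $H_1$ only for $a\le r<1$, and has nonzero $H_2$ only for $r<1$.

The inclusion $K_{r_1^2/2}\subset K_{r_2^2/2}$ factors through $\{d\le r\}$ for every $r\in[r_1,r_2-\eta]$. Also, $K_{r_2^2/2}$ is star-shaped for $r_2\ge20$. Therefore

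$$\beta_0=O(\eta),\qquad\beta_1\le\tfrac13+O(\eta),\qquad\beta_2\le\tfrac12+O(\eta).$$

For small $\eta$, the pair $(1/5,0)$ satisfies (2).

**(iii) The preimage of the tunnel is short.** Suppose that $(A,0)$ is achievable, and put $f=\sigma g_\sigma^{-1}$. Uniformly on $\mathbb R^3$, the singular values $s_1\ge s_2\ge s_3$ of $J_f$ satisfy

$$-A-o(1)\le\varepsilon\log s_i\le o(1),\qquad\varepsilon\log(s_1s_2s_3)=\tfrac12|f|^2-V+o(1).$$

On the sphere $|x|=10$ we have $V\le\eta^2/2$, so $|f|^2\le\eta^2+o(1)$. Since $f$ is an open map, the same bound holds inside the sphere.

On $Y$ we have $V\ge1/2$, and hence $\varepsilon\log s_1\le2A-\frac12+\frac12\eta^2+o(1)$. Let $\Sigma$ be the cone over $f(Y)$ from one of its points. Its area is at most the squared length of $f(Y)$, so

$$\varepsilon\log\mathcal H^2(\Sigma)\le4A-1+\eta^2+o(1).$$

**(iv) The cone must cross the thin part.** Let $Z$ be the boundary of the rectangle with vertices $(0,0,\pm5)$ and $(5,0,\pm5)$, and put $\delta=1/2$. Then $Z$ is linked with $Y$, and $d\le a$ on $Z^{\delta}$. Lemma A.1 gives $\mathcal H^2(f^{-1}(\Sigma)\cap Z^{\delta})\ge c_1$.

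On $Z^{\delta}$, the map $f$ multiplies areas by at least $s_2s_3$, and $\varepsilon\log(s_2s_3)\ge-\frac12(a+\eta)^2-o(1)$. Comparing with step (iii) gives

$$-\tfrac12(a+\eta)^2\le4A-1+\eta^2,\qquad\text{so}\qquad A\ge\tfrac5{24}-O(\eta).$$

Since $5/24>1/5$, the pair $(1/5,0)$ is not achievable when $\eta$ is small. $\square$
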